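# Two Streams Suffice: The Detection Boundary for Concept Drift under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift detectors are usually calibrated under independence or mixing. Without such assumptions, a path of a stationary process can look exactly like drift. We determine what can be detected when stationarity is all that is known. A jump of the mean at an unknown time cannot be detected from one stream, but it can be detected from $M\ge2$ independent streams of length $n$. We construct a test that is valid at every sample size for all stationary processes, with no ergodicity, mixing or moment condition. It detects jumps of order $\sigma/\sqrt{M\log n}$ in every stationary noise of variance $\sigma^2$, and this order is optimal. If $M$ grows, however slowly, the boundary is sharp and lies at $\pi\sigma\sqrt{2/(M\log n)}$. We also show that a drift of general shape can be hidden in some stationary noise if and only if it is a Fourier–Stieltjes transform.

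## 1 Introduction

A monitored system fluctuates even when nothing is wrong with it. Detecting *concept drift* [2] means separating these fluctuations from a change of the mechanism that generates the data. For independent observations this is done by averaging. For dependent observations with unknown memory, an average over the whole available horizon may be no more accurate than a single observation.

Hinder, Vaquet and Hammer [1] call this obstacle the *uncertainty principle of drift learning*. They exhibit stationary processes all of whose paths appear to drift, and conclude that stationarity does not describe the absence of drift well. They ask for a notion that is testable on a finite horizon, and they leave open how serious the discrepancy between drift and non-stationarity is.

We answer these questions for drift of the mean of a monitored quantity, such as a sensor reading or a model loss. Stationarity itself is testable against abrupt drift as soon as there are two independent streams. The uncertainty principle then takes an exact form. For a growing number $M$ of streams, a lasting jump of height $h$ is detectable in all stationary noise of variance $\sigma^2$ above, and undetectable below, the boundary

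$$M h^2\log n=2\pi^2\sigma^2 .$$

For this task, an arbitrarily dependent stream of length $n$ is thus worth an order of $\log n$ independent observations.

Section 2 fixes the setup and reviews earlier work. Section 3 gives counterexamples (3.1), states the main theorem (3.2), and constructs the test (3.3, 3.4). Section 4 proves optimality (4.1) and treats drift of general shape (4.2). Section 5 concludes.

## 2 Problem Setup

We observe $M$ real-valued streams $X^{(1)},\dots,X^{(M)}$ at the times $1,\dots,n$.

### 2.1 Streams with and without Drift

A process indexed by $\mathbb Z$ is *stationary* if its joint law is invariant under time shifts.

**Definition 1.** The streams have *no drift* if they are independent and each is the restriction of a stationary process. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever there is no drift.

The streams may have different laws and need not have any moments.

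Fix an integer $m$ with $8\le m\le n/4$, and let $W=\{m,\dots,n-m\}$ be the set of candidate times. Note that $|W|>n/2$.

**Definition 2.** The streams have an *abrupt drift of height $h>0$ and duration $m$* if

$$X^{(i)}_t=f(t)+\varepsilon^{(i)}_t+\xi^{(i)}_t ,$$

where the pairs $(\varepsilon^{(i)},\xi^{(i)})$ are independent and the following hold.

1. The function $f$ is deterministic. For some $\tau\in W$ it is constant on $(\tau-m,\tau]$ and on $(\tau,\tau+m]$, and $|f(\tau+1)-f(\tau)|=h$.
2. Each $\varepsilon^{(i)}$ is stationary with variance at most $\sigma^2$.
3. For each $i$, the $\xi^{(i)}_t$ are centered and uncorrelated, with variances at most $\sigma_0^2$.

We write $\operatorname{err}(\varphi)$ for the supremum, over all such streams, of the probability that the test $\varphi$ does not reject.

The sampling noise $\xi$ may depend on $\varepsilon$ and need not be stationary. The definition therefore covers a dependent version of the drift processes of [1]: first draw a random family of distributions $\mathcal D_t$ with means $f(t)+\varepsilon_t$ and bounded variances, then sample from them independently. The error indicators of a classifier with a fluctuating error rate are an example.

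### 2.2 Known Results by Type of Dependence

*Independent or weakly dependent data.* For independent noise, optimal detection is well understood [3]. A jump far from the ends of the horizon becomes visible at height of order $\sigma/\sqrt{Mn}$. Methods for common breaks in panels [4, 5] rely on weak dependence in time.

*Ergodic streams.* Under ergodicity, a change that is known to exist can be located consistently. There are no rates, however, and its existence cannot be decided consistently from one stream [6].

*Multiple streams.* Theorem 1 of [1] reduces independent streams to independent data by keeping one observation of each. This allows any dependence, but it gains nothing from the length of the streams and needs $h\gtrsim\sigma/\sqrt M$.

*Stationarity alone.* Times selected from a stationary path in a shift-equivariant way cannot concentrate in the interior of the horizon [8]. The shift test of Harris [7] uses a fact of this kind to test the independence of two series with finite-sample validity. We use the same invariance. That test comes with no worst-case power guarantee, and we know of no earlier detection boundary over all stationary noise.

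*Research questions.* This leaves two questions.

1. How many streams, and how large a jump, are needed to detect drift under arbitrary dependence?
2. Which shapes of drift can stationary noise hide?

## 3 Detecting Drift under Stationarity Alone

### 3.1 What Cannot Be Tested

The first example adapts Example 1 of [1].

**Example 1.** For $M=1$, every level-$\alpha$ test has $\operatorname{err}\ge1-2\alpha$, whatever $n$ and $h$ are.

*Proof.* Consider the square wave with values $\pm h/2$, period $2n$ and uniformly random phase. It is stationary. On $\{1,\dots,n\}$ it equals each of the $2|W|$ noise-free steps between these values at a time in $W$ with probability $1/(2n)$. One of these steps is therefore rejected with probability at most $\alpha n/|W|\le2\alpha$. ∎

Weaker forms of stationarity, including the wide-sense form suggested in [1], do not help.

**Example 2.** Suppose Definition 1 asked only for constant one-dimensional marginals. Then every level-$\alpha$ test would have $\operatorname{err}\ge1-2^M\alpha$. If it asked for wide-sense stationarity, every such test would have $\operatorname{err}\ge1-\alpha$.

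*Proof.* A fixed step from $-h/2$ to $h/2$, multiplied by a random sign, has constant marginals. All $M$ signs are positive with probability $2^{-M}$, which gives the first claim.

For the second, let a stream have mean vector $\mu$ and second-moment matrix $\Sigma$. With probability $\delta$, replace it by a Gaussian vector with mean $-(1-\delta)\mu/\delta$ and second-moment matrix $(cI-(1-\delta)\Sigma)/\delta$. Such a vector exists for large $c$. The result is centered with covariance $cI$. Do this in every stream and let $\delta\to0$. ∎

### 3.2 The Detection Boundary

**Theorem 1.** Fix $\alpha\in(0,1)$, $\sigma>0$ and $\sigma_0\ge0$. Let $n\to\infty$ with $\log m/\log n\to\gamma\in(0,1]$. Let $M$ and $h$ depend on $n$, with $|\log h|=O(\log n)$, and put

$$\Gamma=\frac{\gamma^2Mh^2\log n}{2\pi^2\sigma^2}.$$

The test $\varphi^*$ defined in (3) depends only on $n,m,M,\alpha$. It has level $\alpha$ for every $n$, and:

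1. If $M\to\infty$ and $\liminf\Gamma>1$, then $\operatorname{err}(\varphi^*)\to0$.
2. If $M$ is fixed and $\gamma M>1$, then $\displaystyle\operatorname{err}(\varphi^*)\le\frac{\gamma M}{(\gamma M-1)\,\Gamma}+o(1)$.

Conversely, every sequence of level-$\alpha$ tests $\varphi$ satisfies:

3. If $\limsup\Gamma<1$, then $\operatorname{err}(\varphi)\ge1-\alpha-o(1)$.
4. If $M$ is fixed and $\Gamma$ is bounded, then $\liminf\operatorname{err}(\varphi)>0$.
5. If $M$ is fixed, $\gamma M<1$ and $h$ is bounded, then $\operatorname{err}(\varphi)\ge1-\alpha-o(1)$.

For $\gamma=1$, parts 3 and 4 hold even if $f$ is known to be a single step.

A lasting change corresponds to $m=\lfloor n/4\rfloor$ and $\gamma=1$. Parts 1 and 3 then give the boundary stated in the introduction. By parts 2 and 4, any fixed number $M\ge2$ of streams allows a vanishing error exactly when $h\sqrt{\log n}\to\infty$. By parts 2 and 5, a drift of fixed height that lasts only $n^\gamma$ steps is detectable from more than $1/\gamma$ streams and undetectable from fewer.

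### 3.3 A Path-wise Score

Scanning about $n$ candidate times with few streams requires polynomially small error probabilities from each stream. Variance bounds are too weak for this. We use a deterministic exponential inequality instead.

Write $\chi(u)=e^{2\pi\mathrm iu}$, and put

$$K=\lfloor m/\log m\rfloor<m/2,\qquad L=\sum_{k=1}^K\frac1k=(1+o(1))\log m .$$

In this section, sums over $j$ and $k$ run from $1$ to $K$ unless stated otherwise. For $y\in\mathbb C^K$ and $\kappa\in[0,1]$ define

$$Q(y)=\sum_{j,k}\frac{y_j\bar y_k}{\max(j,k)^2},\qquad b_k=\sum_j\frac1{(j+k)^2},$$

$$\Psi_\kappa(y)=2\operatorname{Re}\sum_k\Big(\frac1k+\kappa b_k\Big)y_k-Q(y)-\kappa^2\sum_kb_k .$$

The form $Q$ is nonnegative, because $\max(j,k)^{-2}=\sum_{l\ge\max(j,k)}\big(l^{-2}-(l+1)^{-2}\big)$. Let $R_u$ be the rotation $(R_uy)_k=\chi(ku)y_k$.

**Lemma 1.** For all $y$ and $\kappa$, we have $\int_0^1\exp\Psi_\kappa(R_uy)\,du\le1$.

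The case $\kappa=0$ is a form of the sub-Gaussian inequality for square functions, due to Chang, Wilson and Wolff [9] and sharpened by Bañuelos (see [10]). It would give a clean jump a score of only about $\frac12\log m$. The terms in $\kappa$ raise this to about $\log m$, which is why two streams are enough.

*Proof.* Let $H$ be a smooth positive probability density on $\mathbb R/\mathbb Z$, and let $c_k=\int\chi(ku)H(u)\,du$ for $k\in\mathbb Z$. For $s\ge0$ and $v\in\mathbb R/\mathbb Z$ put $z=e^{-s/2}\chi(v)$ and

$$\tilde H=1+2\operatorname{Re}\sum_{k=1}^\infty\bar c_kz^k,\qquad J=\sum_{k=1}^\infty k\bar c_kz^k,\qquad\langle F\rangle=\int_0^\infty\!\!\int_0^1F\,s\,dv\,ds .$$

The function $\tilde H$ is the Poisson extension of $H$, so it is positive. In the coordinates $(s/2,2\pi v)$ it is harmonic, and

$$\Delta(\tilde H\log\tilde H)=|\nabla\tilde H|^2/\tilde H=4|J|^2/\tilde H .$$

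Hence $E(s)=\int\tilde H\log\tilde H\,dv$ satisfies $E''(s)=\int|J|^2/\tilde H\,dv$. Both $E$ and $E'$ decay exponentially, so $E(0)=\int_0^\infty sE''(s)\,ds$. Using $|J-\Theta\tilde H|^2\ge0$ with $\Theta=\sum_k(y_kz^k-\kappa|z|^{2k})$, we get

$$\int H\log H\,du=\big\langle|J|^2/\tilde H\big\rangle\ge2\operatorname{Re}\langle\Theta\bar J\rangle-\big\langle|\Theta|^2\tilde H\big\rangle. \tag{1}$$

Integrating over $v$ and using $\int_0^\infty se^{-as}ds=a^{-2}$ gives

$$\langle z^k\bar J\rangle=\frac{c_k}k,\qquad\langle|z|^{2k}\bar J\rangle=0,\qquad\langle z^j\bar z^k\tilde H\rangle=\frac{c_{j-k}}{\max(j,k)^2},$$

$$\langle z^k|z|^{2j}\tilde H\rangle=\frac{c_k}{(j+k)^2},\qquad\langle|z|^{2j+2k}\tilde H\rangle=\frac1{(j+k)^2}.$$

The right side of (1) therefore equals $\int\Psi_\kappa(R_uy)H(u)\,du$. Now choose $H(u)=Z^{-1}\exp\Psi_\kappa(R_uy)$, where $Z$ is the integral in the lemma. Then (1) reads $-\log Z\ge0$. ∎

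For a path $x$ and the window $a+1,\dots,a+m$, define $y^a(x)\in\mathbb C^K$ by

$$y^a_k(x)=\big(\chi(k/m)-1\big)\sum_{t=1}^mx_{a+t}\,\chi(-kt/m).$$

These are Fourier coefficients of the cyclic increments of the window, and they vanish on constants. That jumps can be read from such coefficients goes back to Fejér and Lukács [11].

**Definition 3.** For $\tau\in W$ and $u\in[0,1)$, let $w(x,u)=R_u\,y^{\tau-\lfloor mu\rfloor}(x)$. The *score* of $x$ for a jump of signed height $\eta\ne0$ at time $\tau$ is

$$S(x;\tau,\eta)=\int_0^1\Psi_\kappa\Big(\frac\kappa\eta\,w(x,u)\Big)\,du .$$

The score uses only the observations in $(\tau-m,\tau+m]$.

**Lemma 2.** If $X$ is stationary, then $\mathbb E\exp S(X;\tau,\eta)\le1$.

*Proof.* The law of $y^a(X)$ does not depend on $a$. By Jensen's inequality and Lemma 1,

$$\mathbb Ee^{S}\le\int_0^1\mathbb E\exp\Psi_\kappa\Big(\frac\kappa\eta w(X,u)\Big)du=\mathbb E\int_0^1\exp\Psi_\kappa\Big(R_u\frac\kappa\eta y^0(X)\Big)du\le1.\qquad∎$$

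A jump contributes to the score at every time scale, whereas stationary noise must divide its variance among the scales. The next lemma makes this precise.

**Lemma 3.** Let $X=f+\varepsilon+\xi$ be one stream as in Definition 2, with signed jump $h_*=\pm h$ at $\tau$. Suppose that $|h_*/\eta-1|\le1/L$, and put $v=2\pi^2\sigma^2\kappa^2/h^2$. Then

$$S(X;\tau,\eta)\ge a+U-V,$$

where $a=\kappa L(2-\kappa-o(1))$ is deterministic, $V\ge0$, and

$$\mathbb EU=0,\qquad\mathbb EU^2\le(4+o(1))v,\qquad\mathbb EV\le(1+o(1))v .$$

The $o(1)$ terms refer to $m\to\infty$ and depend only on $m,\sigma,\sigma_0$.

*Proof.* *Expansion.* Let $q_k=\sum_j\max(j,k)^{-2}\le2/k$. Then

$$q_k-b_k=\frac1k-\sum_{K<l\le K+k}\frac1{l^2}\in\Big[0,\frac1k\Big].$$

Put $p_k=1/k-\kappa(q_k-b_k)\in[0,1/k]$ and $P(y)=\sum_kp_ky_k$. With $\mathbf 1=(1,\dots,1)$, we have $\Psi_\kappa(\kappa\mathbf1)=2\kappa L-\kappa^2\sum_k(q_k-b_k)$. Expanding the quadratic form gives

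$$\Psi_\kappa(\kappa\mathbf1+y)\ge(2\kappa-\kappa^2)L+2\operatorname{Re}P(y)-Q(y). \tag{2}$$

*The signal.* For $0\le l<m$, summing a geometric series gives $y_k^{\tau-l}(f)=h_*(\chi(-kl/m)-1)$. Let $u'=u-\lfloor mu\rfloor/m\in[0,1/m)$. Then $w(f,u)/\eta=\mathbf1+r(u)$, where

$$r_k(u)=\Big(\frac{h_*}\eta-1\Big)+\frac{h_*}\eta\big(\chi(ku')-1\big)-\frac{h_*}\eta\chi(ku).$$

For each of the three summands, both $\int Q\,du$ and $|\int P\,du|$ are $O(1)$. For the first, use $Q(\mathbf1)\le2L$ and $P(\mathbf1)\le L$. For the second, use $|\chi(ku')-1|\le2\pi k/m$. For the third, use orthogonality and $\sum k^{-2}<2$. Thus $\int Q(r)\,du\le C$ and $|\int P(r)\,du|\le C$ for an absolute constant $C$.

*The noise.* Let $\Lambda$ be either of the nonnegative forms $Q$ and $|P|^2$. By orthogonality, $\int\Lambda(R_uy)\,du\le\sum_k|y_k|^2/k^2$. We may assume that $\varepsilon$ is centered, since $w$ vanishes on constants. By stationarity,

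$$\mathbb E\int\Lambda(w(\varepsilon,u))\,du\le\mathbb E\sum_k\frac{|y^0_k(\varepsilon)|^2}{k^2}\le4\pi^2\,\mathbb E\sum_k\Big|\frac1m\sum_{t=1}^m\varepsilon_t\chi(-kt/m)\Big|^2\le2\pi^2\sigma^2 .$$

The last step is Parseval's identity. It gains a factor $\frac12$ because $K<m/2$ and the frequencies $k$ and $m-k$ carry equal energy.

The expectation of a nonnegative form in $\xi$ is at most its value for centered i.i.d. noise of variance $\sigma_0^2$. For that noise, the same computation gives the bound $4\pi^2\sigma_0^2K/m=o(1)$. By Minkowski's inequality,

$$\mathbb E\int\Lambda(w(\varepsilon+\xi,u))\,du\le(1+o(1))\,2\pi^2\sigma^2 .$$

*Conclusion.* Apply (2) with $y=\kappa r+(\kappa/\eta)w(\varepsilon+\xi,u)$ and integrate over $u$, using

$$Q(y'+y'')\le(1+L^{1/2})Q(y')+(1+L^{-1/2})Q(y'').$$

The claim follows with $a=(2\kappa-\kappa^2)L-C\kappa(3+L^{1/2})$ and

$$U=\frac{2\kappa}\eta\operatorname{Re}\int P(w(\varepsilon+\xi,u))\,du,\qquad V=(1+L^{-1/2})\frac{\kappa^2}{\eta^2}\int Q(w(\varepsilon+\xi,u))\,du.\qquad∎$$

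### 3.4 The Test

By Lemma 2, $e^S$ is an e-value [12]. We multiply over the streams and average over times and heights. Let

$$\kappa=\min\Big\{1,\frac{\log n}{M\log m}\Big\},\qquad\delta=\frac1{\log n}.$$

The test $\varphi^*$ rejects if

$$\sum_{l\in\mathbb Z}\ \sum_{\eta=\pm(1+1/L)^l}\frac1{7(1+l^2)}\cdot\frac1n\sum_{\tau\in W}\ \prod_{i=1}^M\Big(\delta+(1-\delta)\,e^{S(X^{(i)};\tau,\eta)}\Big)\ \ge\ \frac1\alpha. \tag{3}$$

The term $\delta$ limits the influence of a few very noisy streams.

*Proof of Theorem 1, level and parts 1 and 2.* Without drift, each product in (3) has expectation at most one, by independence and Lemma 2. The weights sum to less than one, so Markov's inequality gives level $\alpha$.

Now suppose there is drift. We may assume $\Gamma\ge1$, since part 2 is trivial otherwise. In both parts, $\kappa=(1+o(1))/(\gamma M)$ is eventually bounded away from $1$. All estimates below are uniform over Definition 2.

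Keep only one term of (3): the one with the true $\tau$ and with $1\le h_*/\eta<1+1/L$. Its index satisfies $|l|=O(\log^2n)$, so its weight is $n^{-1-o(1)}$. Lemma 3 gives $S_i\ge a+U_i-V_i$, where the pairs $(U_i,V_i)$ are independent and

$$Ma=(2-\kappa-o(1))\log n,\qquad\sum_i\mathbb EV_i\le(1+o(1))\frac{\log n}\Gamma,\qquad\sum_i\mathbb EU_i^2=O(\log n).$$

Put $B=\log(1/\delta)/(1-\delta)=O(\log\log n)$ and $\tilde V_i=\min\{V_i,\ a+B+|U_i|\}$. The logarithm is concave and increasing, so

$$\log\big(\delta+(1-\delta)e^{S_i}\big)\ge(1-\delta)\max\{S_i,-B\}\ge(1-\delta)(a+U_i-\tilde V_i).$$

By Chebyshev's inequality, $|\sum_iU_i|\le(\log n)^{3/4}$ with probability $1-o(1)$. On this event the test rejects unless

$$\sum_i\tilde V_i\ge(1-\kappa-o(1))\log n. \tag{4}$$

By Markov's inequality, (4) has probability at most $1/((1-\kappa)\Gamma)+o(1)$. This proves part 2.

For part 1, note that $\tilde V_i^2\le(a+B)V_i+\tilde V_i|U_i|$, and hence $\tilde V_i^2\le2(a+B)V_i+U_i^2$. Since $a=O(\log n/M)$ and $M\to\infty$, the sum in (4) has variance $o(\log^2n)$. Its mean is at most $(1+o(1))\log n/\Gamma$, and $\kappa\to0$. By Chebyshev's inequality, the probability of (4) tends to zero. ∎

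## 4 Drift that Stationary Noise Can Hide

### 4.1 Optimality of the Boundary

For part 3 we use Gaussian noise that spends the same variance on each time scale, known as $1/f$ noise. The likelihood ratio is then a discrete Gaussian multiplicative chaos, and $\Gamma<1$ is its subcritical phase [13]. A related phase transition governs the detection of a path in a tree [14].

Throughout this subsection we take $\xi=0$. For an integer $\ell\in[m,n]$, define the pulse

$$g(t)=\begin{cases}1,&1\le t\le\ell,\\2-t/\ell,&\ell<t<2\ell,\\0,&\text{otherwise.}\end{cases}$$

For every $\tau\in W$, the function $hg(\cdot-\tau)$ plus any constant is an admissible $f$. For $\ell=n$ it is a single step on $\{1,\dots,n\}$.

*Proof of Theorem 1, part 3.* Take $\ell=n$ if $\gamma=1$, and $\ell=m$ otherwise.

*Step 1: the noise.* Let $N=4n+1$. Periodizing $g$ with period $N$ does not change it on $(-n,n)$. On that range we can therefore write

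$$g(t)=g_0+\sum_{k=1}^{2n}\operatorname{Re}\big(g_k\chi(kt/N)\big).$$

Taking the Fourier transform of the increments of $g$ gives

$$|g_k|=|1-\phi_k|\,\rho_k,\qquad\rho_k=\frac1{N\sin(\pi k/N)},\qquad\phi_k=\frac1\ell\sum_{t=\ell}^{2\ell-1}\chi(-kt/N).$$

The sequence $\rho_k$ is decreasing, $|\phi_k|<1$, and

$$\rho_k\le\frac1{2k},\qquad\pi\rho_k=\frac1k+O\Big(\frac k{N^2}\Big),\qquad|1-\phi_k|\le\frac{4\pi k\ell}N,\qquad|\phi_k|\le\frac N{2\ell k}.$$

Put $D=\ell/\log n$ and $k_0=\lceil N/D\rceil$. These bounds give

$$A_0:=\sum_{1\le k\le k_0}|g_k|=O(\log\log n),\qquad A_1:=\sum_{k_0<k\le2n}\rho_k=\frac{\log D}\pi+O(1).$$

Fix $\vartheta>0$ with $\limsup\Gamma<1-\vartheta$, and set

$$v_k=\vartheta\sigma^2|g_k|/A_0\quad(k\le k_0),\qquad v_k=(1-\vartheta)\sigma^2\rho_k/A_1\quad(k>k_0).$$

Let the $\zeta^{(i)}_k$ be complex variables whose real and imaginary parts are all independent and standard normal. The processes

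$$\varepsilon^{(i)}_t=\sum_{k=1}^{2n}\sqrt{v_k}\,\operatorname{Re}\big(\zeta_k^{(i)}\chi(kt/N)\big)$$

are independent and stationary with variance $\sigma^2$.

Adding $f=h(g(\cdot-\tau)-g_0)$ to all streams shifts the Gaussian vector $\zeta$ by a vector $\mu_\tau$. We let the test observe this possibly shifted vector, since it determines the streams. The shifts have real inner products $\mu_s\cdot\mu_t=C(s-t)$, where

$$C(d)=Mh^2\sum_{k=1}^{2n}\frac{|g_k|^2}{v_k}\cos\frac{2\pi kd}N .$$

*Step 2: the covariance.* Let $\beta=Mh^2A_1/(\pi(1-\vartheta)\sigma^2)$. Since $Mh^2=O(1/\log n)$, the number $\beta$ is bounded, and

$$\tfrac12\beta\log D=(1+o(1))\,\frac{\Gamma}{1-\vartheta}\,\log n. \tag{5}$$

The frequencies $k\le k_0$ contribute at most $Mh^2A_0^2/(\vartheta\sigma^2)=o(1)$ to $|C(d)|$. Moreover, $\sum_{k>k_0}\rho_k|\phi_k|=O(D/\ell)=o(1)$. Hence, uniformly in $d$,

$$C(d)=\beta\sum_{k_0<k\le2n}\pi\rho_k\cos\frac{2\pi kd}N+o(1).$$

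For $1\le|d|\le n$, summation by parts bounds the portion of this sum with $k>l$ by $O(N/(l|d|))$. For $|d|>D$, use this with $l=k_0$. For $1\le|d|\le D$, use it with $l=\min\{2n,\lceil N/|d|\rceil\}$. In the remaining terms, the cosine can be replaced by $1$ at a total cost of $O(1)$. Together with the case $d=0$, this gives, for $|d|\le n$,

$$C(d)=\beta\log^+\frac D{1+|d|}+O(1),\qquad\text{and}\qquad C(d)=O\Big(\frac D{|d|}\Big)+o(1)\ \text{ if }|d|>D. \tag{6}$$

*Step 3: the likelihood ratio.* Let $\mathbb P$ be the law of $\zeta$, and let $\mathbb Q$ be the law of $\zeta+\mu_\tau$ with $\tau$ uniform on $W$. Under $\mathbb Q$ and given $\tau$, the likelihood ratio $Z=d\mathbb Q/d\mathbb P$ equals

$$Z=\frac1{|W|}\sum_{t\in W}e^{C(t-\tau)}\,e^{G_t-C(0)/2},$$

where $G$ is centered Gaussian with covariance $C(s-t)$.

For powers of two $r$ with $1\le r\le\sqrt{nD}$, let $Z_r$ be the contribution of

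$$I_r=\{t\in W:\ r\le1+|t-\tau|<2r\}.$$

By (6), all other $t$ together contribute at most $1+o(1)$ in expectation. We show that $\sum_rZ_r\to0$ in probability, uniformly in $\tau$.

Let $c_r=\beta\log^+(D/r)$. By (6), there is a constant $C_1$ such that, for all $s,t\in I_r$,

$$C(t-\tau)\le c_r+C_1,\qquad C(s-t)\ge c_r-C_1 .$$

We use Kahane's interpolation [13]. For $x\in[0,1]$, let $Y_x$ be the average over $t\in I_r$ of $Y_{x,t}=\exp(\sqrt x\,G_t-xC(0)/2)$. For $0<p<1$, Gaussian integration by parts gives

$$\frac d{dx}\mathbb EY_x^p=-\frac{p(1-p)}2\,\mathbb E\Big[\frac{Y_x^{p-2}}{|I_r|^2}\sum_{s,t\in I_r}C(s-t)Y_{x,s}Y_{x,t}\Big]\le-\frac{p(1-p)}2(c_r-C_1)\,\mathbb EY_x^p .$$

Since $Y_0=1$, it follows that $\mathbb EY_1^p\le e^{-p(1-p)(c_r-C_1)/2}$. Using $|I_r|\le4r$, we obtain

$$\mathbb EZ_r^p=O(1)\cdot\Big(\frac rn\,e^{(1+p)c_r/2}\Big)^p .$$

By (5), we can fix $p>0$ and $\theta\in(0,1)$ such that $\frac{1+p}2\beta\log D\le\theta\log n$ for large $n$. Then $\frac{1+p}2c_r\le\theta\log(n/r)$ for all real $r\in[1,n]$. Indeed, this holds at both endpoints, the left side is convex in $\log r$, and the right side is linear in $\log r$. Therefore

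$$\mathbb E\Big(\sum_rZ_r\Big)^p\le\sum_r\mathbb EZ_r^p=O\big((D/n)^{p(1-\theta)/2}\big)\to0 .$$

*Step 4: conclusion.* Step 3 gives $\mathbb E_{\mathbb Q}\min(Z,3)\le1+o(1)$. We also have $\mathbb E_{\mathbb Q}[1/Z]=1$. The function $\min(z,3)+1/z-2$ is nonnegative on $(0,\infty)$ and bounded away from zero outside any neighborhood of $1$. Hence $Z\to1$ in $\mathbb Q$-probability, and

$$\operatorname{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}(1-1/Z)^+\to0 .$$

Under $\mathbb P$ there is no drift. The rejection probability of any level-$\alpha$ test, averaged over $\tau$, is thus at most $\alpha+o(1)$. ∎

*Proof of Theorem 1, part 4.* Fix $q\in(0,1)$ with $\limsup q\Gamma<1$. Independently in each stream, let the noise be zero with probability $1-q$. With probability $q$, let it be the Gaussian process above, constructed for variance $\sigma^2/q$. This noise is stationary with variance $\sigma^2$.

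With probability $q^M$, all streams use the Gaussian process. The proof of part 3, with $q\Gamma$ in place of $\Gamma$, then gives $\operatorname{err}(\varphi)\ge q^M(1-\alpha)-o(1)$. ∎

*Proof of Theorem 1, part 5.* Take $\ell=m$, and let the $\Pi_s^{(i)}$ be independent Poisson variables with mean $\nu=\sigma^2/(2mh^2)$. The noise

$$\varepsilon^{(i)}_t=h\sum_{s\in\mathbb Z}\Pi^{(i)}_s\,g(t-s)$$

is stationary with variance $h^2\nu\sum_t g(t)^2\le\sigma^2$. Adding $hg(\cdot-\tau)$ increases every $\Pi_\tau^{(i)}$ by one.

Let the test observe all the counts, and let $\tau$ be uniform on $W$. The likelihood ratio is then $|W|^{-1}\sum_{\tau\in W}\prod_i(\Pi^{(i)}_\tau/\nu)$. Without drift, its variance is at most

$$(1+1/\nu)^M/|W|\le n^{\gamma M-1+o(1)}\to0 .$$

The total variation distance therefore tends to zero. ∎

### 4.2 Drift of General Shape

We turn to the second research question, for one stream and a known drift $f$. Shepp [15] proved that i.i.d. noise can hide only square-summable signals. The following theorem is the counterpart for stationary noise.

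For $\mathcal T\subseteq\mathbb Z$ and $f:\mathcal T\to\mathbb C$, let $\|f\|$ be the least total variation of a complex measure $\mu$ on $\mathbb R/\mathbb Z$ such that

$$f(t)=\int\chi(t\omega)\,d\mu(\omega)\qquad\text{for all }t\in\mathcal T .$$

We put $\|f\|=\infty$ if there is no such measure. The functions of finite norm are the *Fourier–Stieltjes transforms* on $\mathcal T$. They form a Banach algebra under pointwise multiplication, and $\sup|f|\le\|f\|$. They include all periodic and all square-summable sequences.

**Theorem 2.** Let $f:\mathcal T\to\mathbb R$.

1. Suppose $\|f\|<\infty$. For every $\sigma>0$ there is a stationary Gaussian process $\varepsilon$ of variance $\sigma^2$ such that testing $\varepsilon$ against $f+\varepsilon$ on $\mathcal T$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\|f\|/\sigma,1)$.
2. Let $\varepsilon$ and $Y$ be arbitrary stationary processes. Suppose that the laws of $f+\varepsilon$ and $Y$ on $\mathcal T$ have total variation distance $1-p<1$. Choose $\lambda_0>0$ so that $\mathbb E\min(4,\lambda_0^2\varepsilon_0^2)$ and $\mathbb E\min(4,\lambda_0^2Y_0^2)$ are at most $p/4$. Then $\|f\|\le(2\log2)/\lambda_0$.

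In particular, $\|f\|=\infty$ if and only if, for every stationary $\varepsilon$, the law of $f+\varepsilon$ is singular to every stationary law.

Part 1 is the classical Cameron–Martin criterion [16]. The new statement is part 2, which needs no moments: a suitable $\lambda_0$ always exists, by dominated convergence.

*Proof.* 1. Assume $f\ne0$ and take a minimizing $\mu$. Since $f$ is real, we may average $\mu$ with its conjugate reflection, so that $|\mu|$ is symmetric. Let $\varepsilon$ be centered Gaussian with spectral measure $\sigma^2|\mu|/\|f\|$. For real, finitely supported $(a_t)_{t\in\mathcal T}$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_ta_tf(t)\Big|^2\le\|f\|\int\Big|\sum_ta_t\chi(t\omega)\Big|^2d|\mu|=\frac{\|f\|^2}{\sigma^2}\operatorname{Var}\Big(\sum_ta_t\varepsilon_t\Big).$$

So $f$ has Cameron–Martin norm at most $\|f\|/\sigma$, which proves the claim.

2. Couple the two processes so that the event $A=\{Y_t=f(t)+\varepsilon_t\text{ for all }t\in\mathcal T\}$ has probability $p$. For $0\le\lambda\le\lambda_0$ put

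$$F_\lambda(t)=\mathbb E\big[e^{\mathrm i\lambda Y_t}-1\mid A\big],\qquad G_\lambda(t)=\mathbb E\big[e^{\mathrm i\lambda\varepsilon_t}-1\mid A\big].$$

For a stationary square-integrable sequence $Z_t$ and any $V\in L^2$, the spectral theorem shows that $t\mapsto\mathbb E[VZ_t]$ has norm at most $\|V\|_2\|Z_0\|_2$. Take $V=\mathbf1_A/p$ and use $|e^{\mathrm ix}-1|^2\le\min(4,x^2)$. This gives $\|F_\lambda\|\le\frac12$ and $\|G_\lambda\|\le\frac12$.

By the definition of $A$, we have $1+F_\lambda=e^{\mathrm i\lambda f}(1+G_\lambda)$. With the principal logarithm, it follows that

$$\mathrm i\lambda f(t)=\log(1+F_\lambda(t))-\log(1+G_\lambda(t))\pmod{2\pi\mathrm i}.$$

For fixed $t$, both sides are continuous in $\lambda$ and vanish at $\lambda=0$, so they are equal. The power series of each logarithm converges in the Banach algebra and has norm at most $\sum_{k\ge1}2^{-k}/k=\log2$. Taking $\lambda=\lambda_0$ completes the proof. ∎

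This explains why the length of a stream helps against abrupt drift and not against linear drift.

**Corollary 1.**

1. For $f(t)=ht/n$, there is stationary noise of variance $\sigma^2$ in which every level-$\alpha$ test on $M$ streams has power at most $\alpha+h\sqrt M/\sigma$, whatever $n$ is.
2. Let $M=1$ and $m=\lfloor n/4\rfloor$, and suppose that the time and signed height of the jump are known. Then level-$\alpha$ tests with vanishing error exist if and only if $h\log n\to\infty$.

*Proof.* 1. On $\{1,\dots,n\}$ we have $t/n=1-(1-|t|/n)^+$. Both terms are transforms of probability measures, so $\|f\|\le2h$. Apply Theorem 2(1) independently in each stream. The total Gaussian shift has length at most $2h\sqrt M/\sigma$, so the total variation distance is at most $h\sqrt M/\sigma$.

2. Suppose $h\log n\to\infty$. Take $\kappa=\min(1,h)$ and reject if $S(X;\tau,h_*)\ge\log(1/\alpha)$. Lemma 2 gives the level. In Lemma 3 we have $a\to\infty$ and $v=O(1)$, so the error vanishes.

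Conversely, the expansion in Step 1 with $\ell=n$ shows that a step of height $h$ has norm $O(h\log n)$. If this is bounded along a subsequence, Theorem 2(1) keeps the error bounded away from zero along it. ∎

## 5 Conclusion

We have measured the discrepancy between drift and non-stationarity for changes of the mean. Stationary noise can hide exactly the Fourier–Stieltjes transforms. A jump at an unknown time cannot be certified from one stream. With two or more independent streams it can be certified on a finite horizon under arbitrary stationary dependence, and the cost of that dependence is that $\log n$ replaces $n$ as the effective length of a stream.

Some questions remain. For fixed $M>1/\gamma$, Theorem 1 locates the order of the boundary but not its exact constant, and the case $\gamma M=1$ with $M\ge2$ is not settled. The level of the test holds for every $n$, but the power statements are asymptotic on a logarithmic scale, and we have not evaluated the test numerically. Finally, we do not know the boundary when the law of the stationary noise changes together with the mean.
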